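# A Pointwise Proof of the Most Favorable Hypothesis Theorem for Robust Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a decentralized detection network in which every private hypothesis in a contamination uncertainty set must be hidden from the fusion center. Sun and Tay showed that at contamination level $\delta$, the easiest of these hypotheses to detect has $1-\delta$ times the average error of the nominal hypothesis, and they constructed a most favorable distribution (MFD) attaining this value. We prove their theorem from a single pointwise inequality, without comparing decision rules or critical regions. The optimal error is half the sum of the pointwise minima of two distributions, and adding mass to the larger of two numbers does not change their minimum. The proof covers ties without a separate argument, and its equality case identifies every MFD.

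**Index Terms**—Information privacy, decentralized detection, contamination model, most favorable hypothesis.

## I. Introduction

Measurements that an Internet of Things device collects for one purpose can often be used for another. In the decentralized detection model [2], sensors report to a fusion center that is authorized to infer a public hypothesis. The same reports may reveal a private hypothesis, so each sensor sanitizes its observation before transmission.

A user can rarely specify the private hypothesis exactly. Sun and Tay [1] therefore protect an uncountable set of hypotheses around a nominal one. Their main theorem [1, Theorem 2] finds the member of this set that is easiest to detect, called a *most favorable hypothesis* (MFH), and computes its error. This reduces a family of error constraints to one constraint on the nominal hypothesis. In this paper, we give a shorter proof of that theorem.

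### A. Related Work

Information privacy was introduced in [3] and related to the average of the Type I and II errors in [4]. The contamination model is due to Huber [5]. The works [5], [6], and more recently [7], study least favorable distributions, which make testing as hard as possible. The opposite extreme of maximal separation is studied in [8] for label noise and in [9] for sets of probability measures.

The closest work is [1], whose proof in its Appendix C is the only one of the theorem that we know. That proof first estimates the likelihood ratio of the proposed MFD at the two modified points. It then deduces that the MFD and the nominal distribution have the same critical region. Finally, it passes through a chain of four comparisons involving the critical regions of an arbitrary hypothesis, the nominal hypothesis and the MFH.

We keep one idea from [1]: discarding the nonnegative contamination gives a lower bound. We apply it to the classical formula for the optimal testing error as a sum of minima (see, e.g., [10, Chapter 2]). The bound and its attainment then follow from the same inequality. The theorem and the construction of the MFD belong to [1].

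### B. Our Contributions

1. We give a self-contained proof of [1, Theorem 2] that needs no estimate of the contaminated likelihood ratio and no critical regions.
2. We cover the case where the sanitized data is independent of the nominal hypothesis. The equality of critical regions used in [1] fails in this case, and the tie-breaking rule has to be made precise.
3. We characterize all MFDs.

Section II sets up the model, Section III proves the theorem, and Section IV concludes. The only other theorem of [1] bounds the utility and is not used here. Appendix B shows that its upper bound does not hold as stated.

*Notations:* We write $p_{X\mid Y}$ for a conditional probability mass function (pmf), and $\mathbf 1_{\mathbf z}$ for the pmf with all its mass at $\mathbf z$. Results of [1] are numbered as in its arXiv version.

## II. Problem Formulation

There are $s$ sensors. Sensor $t$ observes $X_t$ in a finite set $\mathcal X$ and sends $Z_t$ in a finite set $\mathcal Z$, where $|\mathcal Z|\ge 2$. Let $X=(X_t)_{t=1}^s$ and $Z=(Z_t)_{t=1}^s$. The set $\mathcal Q$ of privacy mappings consists of the channels
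$$p_{Z\mid X}(\mathbf z\mid\mathbf x)=\prod_{t=1}^s q_t(z_t\mid x_t)$$
with $\sum_x q_t(z\mid x)\ge\Delta>0$ for all $t$ and $z$.

The nominal private hypothesis $G^\circ\in\{0,1\}$ satisfies $p_{X\mid G^\circ}(\mathbf x\mid g)\ge\alpha>0$ for all $\mathbf x$ and $g$. Fix any $p_{Z\mid X}\in\mathcal Q$, and let
$$p_g(\mathbf z)=p_{Z\mid G^\circ}(\mathbf z\mid g),\qquad \ell(\mathbf z)=\frac{p_1(\mathbf z)}{p_0(\mathbf z)}.$$
Since $p_g(\mathbf z)\ge\alpha\Delta^s>0$, all ratios below are well defined.

### A. Uncertainty Set

**Definition 1** ([1]). For $\delta\in[0,1)$, the uncertainty set $\mathcal G_Z$ consists of the binary hypotheses $G$ with a strictly positive prior and
$$p_{Z\mid G}(\mathbf z\mid g)=(1-\delta)p_g(\mathbf z)+\delta f_g(\mathbf z),\qquad g\in\{0,1\},\tag{1}$$
where $f_0$ and $f_1$ range over all pmfs on $\mathcal Z^s$.

### B. Detection Error

The average of the Type I and II errors of a rule $\gamma:\mathcal Z^s\to\{0,1\}$ for detecting $G$ is
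$$R_G(\gamma)=\frac12\sum_{\mathbf z}p_{Z\mid G}\big(\mathbf z\mid 1-\gamma(\mathbf z)\big).$$
Each term can be minimized separately, which is what the likelihood ratio test does. The optimal error, denoted $R_G(p_{Z\mid X},\gamma_G^*)$ in [1], is therefore
$$R_G^*=\frac12\sum_{\mathbf z}\min_{g\in\{0,1\}}p_{Z\mid G}(\mathbf z\mid g).\tag{2}$$

**Definition 2** ([1]). A minimizer $G$ of $R_G^*$ over $\mathcal G_Z$ is an MFH, and its conditional pmf $p_{Z\mid G}$ is an MFD.

## III. Most Favorable Hypothesis

In this section, we prove the theorem and then examine its equality case.

Let $\underline{\mathbf z}$ be any minimizer of $\ell$ and $\bar{\mathbf z}$ any maximizer, with $\underline{\mathbf z}\ne\bar{\mathbf z}$. They are automatically distinct unless $\ell$ is constant, in which case any two distinct points will do.

**Theorem 1** ([1, Theorem 2]). *For every $p_{Z\mid X}\in\mathcal Q$ and $\delta\in[0,1)$,*
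$$\min_{G\in\mathcal G_Z}R_G^*=(1-\delta)R_{G^\circ}^*.\tag{3}$$
*An MFD is given by*
$$
\begin{aligned}
p_{Z\mid G_{\rm MF}}(\mathbf z\mid0)&=\begin{cases}A_1(1-\delta)p_1(\mathbf z),&\mathbf z=\underline{\mathbf z},\\(1-\delta)p_0(\mathbf z),&\text{otherwise},\end{cases}\\
p_{Z\mid G_{\rm MF}}(\mathbf z\mid1)&=\begin{cases}A_2(1-\delta)p_0(\mathbf z),&\mathbf z=\bar{\mathbf z},\\(1-\delta)p_1(\mathbf z),&\text{otherwise},\end{cases}
\end{aligned}\tag{4}
$$
*where*
$$A_1=\frac{\frac{\delta}{1-\delta}+p_0(\underline{\mathbf z})}{p_1(\underline{\mathbf z})},\qquad A_2=\frac{\frac{\delta}{1-\delta}+p_1(\bar{\mathbf z})}{p_0(\bar{\mathbf z})}.$$

*Proof:* For every $G\in\mathcal G_Z$ and every $\mathbf z$, since $f_g\ge0$,
$$\min_g\big\{(1-\delta)p_g(\mathbf z)+\delta f_g(\mathbf z)\big\}\ \ge\ (1-\delta)\min_g p_g(\mathbf z).\tag{5}$$
Summing over $\mathbf z$ and using (2) gives $R_G^*\ge(1-\delta)R_{G^\circ}^*$.

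Substituting $A_1$ and $A_2$ shows that (4) is (1) with $f_0=\mathbf 1_{\underline{\mathbf z}}$ and $f_1=\mathbf 1_{\bar{\mathbf z}}$. Since $p_0$ and $p_1$ both sum to one, $p_0(\underline{\mathbf z})\ge p_1(\underline{\mathbf z})$ and $p_1(\bar{\mathbf z})\ge p_0(\bar{\mathbf z})$. At each of these two distinct points, mass is thus added only to the larger entry (or to one of two equal entries), so the minimum is unchanged. No mass is added elsewhere. Hence (5) is an equality for every $\mathbf z$, and $R_{G_{\rm MF}}^*=(1-\delta)R_{G^\circ}^*$. ∎

By (3), requiring $R_G^*\ge\theta$ for all $G\in\mathcal G_Z$ is equivalent to requiring $R_{G^\circ}^*\ge\theta/(1-\delta)$. This is the reduction on which the privacy mapping design in [1] rests.

*Remark 1.* The conditions $|\mathcal Z|\ge2$ and $\underline{\mathbf z}\ne\bar{\mathbf z}$ are not written out in [1], but the theorem is false without them when $\delta>0$. If $|\mathcal Z|=1$, every hypothesis has error $1/2$, contradicting (3). If $\underline{\mathbf z}=\bar{\mathbf z}$, then $p_0=p_1$ and the two pmfs in (4) coincide, so their error is $1/2$ instead of $(1-\delta)/2$. The case $p_0=p_1$ does occur in $\mathcal Q$, for example when $q_t(z\mid x)=1/|\mathcal Z|$ for all $t$. Our proof applies to it unchanged.

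The proof does not need $\underline{\mathbf z}$ and $\bar{\mathbf z}$ to be extreme points of $\ell$. It uses only which of $p_0,p_1$ is larger there. This leads to a description of all MFDs.

**Proposition 1.** *Let $\delta>0$. A hypothesis $G$ satisfying (1) is an MFH if and only if $f_0$ and $f_1$ have disjoint supports, contained in $\{\mathbf z:p_0(\mathbf z)\ge p_1(\mathbf z)\}$ and $\{\mathbf z:p_1(\mathbf z)\ge p_0(\mathbf z)\}$, respectively.*

*Proof:* See Appendix A. ∎

## IV. Conclusion

We have derived the MFH theorem of [1] by summing one pointwise inequality. Contamination cannot reduce the overlap of the two scaled nominal distributions. It leaves the overlap unchanged exactly when it leaves a smallest entry untouched at every point. The first fact gives the lower bound on the error, and the second gives all the distributions that attain it.

## Appendix A: Proof of Proposition 1

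By (2) and (3), $G$ is an MFH if and only if (5) is an equality at every $\mathbf z$. Both entries on the left of (5) are at least its right side. Since $\delta>0$, the entry indexed by $g$ equals the right side if and only if $p_g(\mathbf z)=\min\{p_0(\mathbf z),p_1(\mathbf z)\}$ and $f_g(\mathbf z)=0$. Equality in (5) therefore means that:

- $f_1(\mathbf z)=0$, if $p_0(\mathbf z)>p_1(\mathbf z)$;
- $f_0(\mathbf z)=0$, if $p_1(\mathbf z)>p_0(\mathbf z)$;
- $f_0(\mathbf z)f_1(\mathbf z)=0$, if $p_0(\mathbf z)=p_1(\mathbf z)$.

Together, these are the stated support conditions. ∎

## Appendix B: The Utility Upper Bound in [1]

Let $H$ be a uniform binary public hypothesis, and define $\mathcal G_X$ as in Definition 1 with $X$ in place of $Z$. Call a mapping in $\mathcal Q$ feasible if $e^{-\epsilon}\le p_{Z\mid G}(\mathbf z\mid g)/p_Z(\mathbf z)\le e^{\epsilon}$ for all $G\in\mathcal G_X$, $g$ and $\mathbf z$. According to [1, Theorem 1], the least Bayes error for $H$ over feasible mappings is at most
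$$\frac12-\frac{(e^\epsilon-1)\,\|p_{X\mid H}(\cdot\mid0)-p_{X\mid H}(\cdot\mid1)\|_{TV}}{2\min_{G\in\mathcal G_X}\max\{m_G,e^\epsilon-1\}}.\tag{6}$$
Here $m_G$ is the largest value of $|\sum_{I^+}u-\sum_{I^-}u|$ over the four functions $u=p_{X\mid G}(\cdot\mid g)-e^{\pm\epsilon}\sum_{g'}p_G(g')p_{X\mid G}(\cdot\mid g')$. The set $I^+$ consists of the $\mathbf x$ with $p_{X\mid H}(\mathbf x\mid0)\ge p_{X\mid H}(\mathbf x\mid1)$, and $I^-$ is its complement.

Take $s=1$, $\mathcal X=\mathcal Z=\{1,2\}$, $G^\circ=H$, $\delta=1/3$, $\epsilon=1/100$, and
$$p_{X\mid H}(\cdot\mid0)=(3/4,1/4),\qquad p_{X\mid H}(\cdot\mid1)=(1/4,3/4).$$
The contaminations $f_0=\mathbf 1_2$ and $f_1=\mathbf 1_1$ give a $G\in\mathcal G_X$ with both conditional pmfs uniform. As $I^+=\{1\}$ and $I^-=\{2\}$, this $G$ has $m_G=0$. Hence (6) equals $1/4$, or $3/8$ if one retains the extra factor $1/2$ printed in the definition of $p_{X\mid H}$ in [1].

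On the other hand, $H\in\mathcal G_X$, so every feasible mapping satisfies $p_{Z\mid H}(z\mid h)\ge e^{-\epsilon}p_Z(z)$. By (2), its Bayes error is at least $e^{-\epsilon}/2>0.49$, which exceeds (6).

## References

[1] M. Sun and W. P. Tay, "Decentralized detection with robust information privacy protection," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020; arXiv:1808.10082.

[2] J. N. Tsitsiklis, "Decentralized detection," in *Advances in Statistical Signal Processing*, vol. 2, 1993, pp. 297–344.

[3] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Proc. Allerton Conf. Commun., Control, Comput.*, 2012.

[4] M. Sun, W. P. Tay, and X. He, "Towards information privacy for the Internet of Things," arXiv:1611.04254, 2016.

[5] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, pp. 1753–1758, 1965.

[6] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, pp. 251–263, 1973.

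[7] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[8] G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott, "Classification with asymmetric label noise: Consistency and maximal denoising," arXiv:1303.1208, 2013.

[9] D. Nieto-Barba, E. Miranda, and I. Montes, "The total variation distance for comparing non-additive measures," manuscript, 2026.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
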